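\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{A Short Proof of the Detection Rate Bounds for Parity Space Based Replay Attack Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the theorem of Zhao, Shi, Ding, Li, and Fu that bounds the replay attack detection rate of the parity space based $\chi^2$ test. The setting is theirs: a linear Gaussian loop in steady state, and a record that is uncorrelated with the current data. First, the residual is split at the attack instant. The parallelogram law then shows that replay leaves at least half of the residual covariance, whether or not the input is replayed. Second, one integration by parts gives a lower bound on the detection rate that involves only the mean of the test statistic and implies the original lower bound. For an asymptotically stable loop, the theorem is also proved for all sufficiently long finite replay delays. In the companion theorem on the likelihood ratio test, the lower bound is proved for positive thresholds and an uncorrelated record, and the upper bound is disproved by an example.
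\end{abstract}

\section{Introduction}
In a replay attack, recorded data are sent to the monitor of a control system in place of the current data. A steady-state record has the statistics of normal operation, so many defenses modify the loop in order to expose it. Watermarking of the control input is the standard example \cite{mo}, and it has also been analyzed for nonlinear plants \cite{chen}. Zhao, Shi, Ding, Li, and Fu \cite{zhao} observed that a parity space residual can reveal the attack without such a modification, during the steps in which its window holds both current and recorded samples. A data-driven design followed in \cite{song}.

The main performance guarantee for this scheme is Theorem~1 of \cite{zhao}, which bounds the detection rate of the $\chi^2$ test from above and from below. The only earlier proof known to us is the original one. Its upper bound comes from Markov's inequality, and that step is kept here. The rest of it relies on
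\begin{enumerate}
\item a block matrix expansion of the attacked parity relation, with a second expansion for output-only replay \cite[(9)--(24)]{zhao};
\item the variance formula for a Gaussian quadratic form;
\item a lemma, quoted from other work, that converts a mean and a variance into a probability bound.
\end{enumerate}

None of these is used in this paper. The residual is written as a sum of two terms, one of which the attacker exchanges for a copy. This gives all the information needed about the system, for both types of replay at once. The probability of a missed detection is then bounded by one integration by parts. The resulting lower bound on the detection rate tends to one as the attack effect grows, whereas the original lower bound tends to zero. The argument also closes a gap. The original lower bound does not follow from the mean and variance formulas alone, since it can fail when both formulas hold (Example~2).

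The probabilistic tools are classical. Gaussian integration by parts is Stein's identity \cite{stein}, and applying it to a projection onto a convex set is familiar from regression \cite{meyer}. No novelty is claimed for the small-ball inequality in Lemma~1 as a statement, because the extremal probabilities of nonnegative Gaussian quadratic forms with a given mean were determined by Sz\'ekely and Bakirov \cite{szekely}. The closest elementary argument known to us is the Chernoff estimate of Tu and Boczar \cite[Lemma~2.2]{tu}. It has an extra factor $\sqrt e$, which is too large for the present purpose. No result of these papers is assumed below.

Section II fixes the model and states the bounds. Section III contains the proofs, and the proof of the main theorem consists of Proposition~1, Lemma~1, and the paragraph after Theorem~1. Examples are given in Section IV and conclusions in Section V. The design results in \cite[Section IV]{zhao} are not considered.

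\textbf{Notation}. Expectation, covariance, and cross-covariance are written $\E\{a\}$, $\cov\{a\}$, and $\cov\{a,b\}$. The operator $\col$ stacks its arguments, and $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $X\ge Y$ ($X>Y$) means that $X-Y$ is positive semidefinite (definite).

\section{Preliminaries}
The setting of \cite{zhao} is recalled in this section.

\subsection{System Configuration}
The plant is
\begin{equation}\label{plant}
x(k+1)=Ax(k)+B_uu(k)+B_ww(k),\qquad y(k)=Cx(k)+v(k),
\end{equation}
where $y(k)\in\mathcal R^p$, and $w$ and $v$ are independent zero mean Gaussian white noises with covariances $Q>0$ and $R>0$. A linear controller acts on the received output $y_c$:
\begin{equation}\label{ctrl}
\hat x(k+1)=A_c\hat x(k)+B_cy_c(k),\qquad u_c(k)=C_c\hat x(k)+D_cy_c(k).
\end{equation}
Static controllers are included. The detector receives signals $y_d$ and $u_d$. In normal operation, $y_d=y_c=y$ and $u_d=u_c=u$.

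\subsection{Parity Space Method}
Let $Y_s(k)=\col\{y(k-s),\dots,y(k)\}$, and stack $U_s$, $W_s$, and $V_s$ from $u$, $w$, and $v$ in the same way. Iterating \eqref{plant} gives
\begin{equation}\label{parity}
Y_s(k)=H_{0,s}x(k-s)+H_{u,s}U_s(k)+E_s(k),\qquad E_s(k)=H_{w,s}W_s(k)+V_s(k).
\end{equation}
Here $H_{0,s}=\col\{C,CA,\dots,CA^s\}$. The $(i,j)$ block of $H_{u,s}$ is $CA^{i-j-1}B_u$ for $i>j$ and zero otherwise, and $H_{w,s}$ is formed likewise from $B_w$. Let $Z_s$ have $l$ linearly independent rows and satisfy $Z_sH_{0,s}=0$. The attack-free residual is
\begin{equation}\label{res}
r_s(k)=Z_s\big(Y_s(k)-H_{u,s}U_s(k)\big)=Z_sE_s(k)\sim N(0,\Theta_s),
\end{equation}
and $\Theta_s>0$ because $R>0$.

\subsection{Replay Attack Description}
From now on, $x$, $\hat x$, $y$, and $u$ refer to the attack-free run. The attack starts at time $T_0$ and uses a record delayed by $\tau>s$ steps, so that $y_c(j)=y_d(j)=y(j-\tau)$ for $j\ge T_0$. Two types are considered:
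\begin{itemize}
\item input and output replay, where $u_d(j)=u(j-\tau)$;
\item output-only replay, where $u_d(j)=u_c(j)$.
\end{itemize}
The attacker may also alter the plant input, which has no effect on the data at the detector.

Fix a time $k$ at which the number of replayed steps, $\alpha=k-T_0+1$, satisfies $0<\alpha\le s$. Let $r_s^\alpha(k)$ be the residual computed from $y_d$ and $u_d$, and put
\[
\Theta_s^\alpha=\cov\{r_s^\alpha(k)\},\qquad \Delta_\alpha=\Theta_s^\alpha-\Theta_s .
\]

\textbf{Assumption 1}. \emph{The attack-free loop is in steady state, so its signals form a stationary Gaussian process.}

\textbf{Assumption 2}. \emph{The replayed samples are uncorrelated with the attack-free states and noises at times $k-s,\dots,k$.}

These are the working hypotheses of \cite{zhao}. Assumption~1 there is worded in terms of the output moments, and it is applied as a steady-state condition on the whole loop (see its (16) and (25)). Assumption~2 is how the condition of a long delay is used in \cite[Section III.B]{zhao} to obtain $\Delta_\alpha$. Corollary~1 below removes this idealization for stable loops and long delays.

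\subsection{Problem Formulation}
For a threshold $J_{th}>0$, the $\chi^2$ statistic under attack and the detection rate are
\[
J=(r_s^\alpha(k))^T\Theta_s^{-1}r_s^\alpha(k),\qquad \mu_{\chi^2}=P(J>J_{th}).
\]
Define
\begin{equation}\label{kappa}
\bar J=l+\tr(\Delta_\alpha\Theta_s^{-1}),\qquad
\kappa=\frac{\bar J-J_{th}}{2\tr(\Theta_s^{-1}\Theta_s^\alpha\Theta_s^{-1}\Theta_s^\alpha)} .
\end{equation}
The statement to be proved, Theorem~1 of \cite{zhao}, is that $\mu_{\chi^2}\le\min(\bar J/J_{th},1)$, and that $\mu_{\chi^2}\ge\kappa^2/(1+\kappa^2)$ whenever $\bar J\ge J_{th}$.

\section{Performance Analysis for Replay Attack Detection}
The effect of the attack on the residual is described first. The $\chi^2$ test and the likelihood ratio (LR) test are then treated in turn.

\subsection{Replay Attack Effect on the Residual}

\textbf{Proposition 1 (distribution of the residual)}. \emph{Under Assumptions 1 and 2, and for either type of replay, $r_s^\alpha(k)$ is zero mean Gaussian and}
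\begin{equation}\label{half}
\Theta_s^\alpha\ge\tfrac12\Theta_s .
\end{equation}

\begin{IEEEproof}
Let $\xi$ stack the attack-free values, at times $T_0,\dots,k$, of the signals that are replayed, and let $\xi'$ be the same stack $\tau$ steps earlier. The residual is linear in the received data. Under output-only replay, the inputs received from $T_0$ on are, by \eqref{ctrl}, linear in $\hat x(T_0)$ and the received outputs. Hence, for either type, there is a constant matrix $L$ such that
\begin{equation}\label{split}
r_s(k)=a+b,\qquad r_s^\alpha(k)=a+b',\qquad b=L\xi,\quad b'=L\xi',
\end{equation}
where $a$ is linear in $\hat x(T_0)$ and the samples of the window that precede $T_0$. The attack changes none of these, so the same $a$ occurs in both sums.

By Assumption~1, all these vectors are jointly Gaussian and $b'$ has the law of $b$. Thus $r_s^\alpha(k)$ is Gaussian with mean $\E\{a+b\}=0$. By Assumption~2, $\Theta_s^\alpha=\cov\{a\}+\cov\{b\}$. Therefore
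\[
2\Theta_s^\alpha=\cov\{a+b\}+\cov\{a-b\}\ge\Theta_s ,
\]
which is \eqref{half}.
\end{IEEEproof}

\subsection{$\chi^2$ Test Based Detection}
A missed detection means that the whitened residual lies in a ball. The following lemma bounds the probability of this event.

\textbf{Lemma 1}. \emph{If $z\sim N(0,S)$ with $S>0$, then $P(\|z\|^2\le t)\le\sqrt{t/\tr S}$ for every $t>0$.}

\begin{IEEEproof}
After a rotation, the coordinates $z_i$ are independent with variances $\lambda_i$. Let $f(z)=z\min(1,\sqrt t/\|z\|)$ be the projection onto the ball of radius $\sqrt t$. It is bounded and Lipschitz. Inside the ball $\partial_if_i=1$, and outside it $\partial_if_i=\sqrt t\,(\|z\|^2-z_i^2)/\|z\|^3\ge0$. The sphere has probability zero. Integration by parts in $z_i$ gives $\lambda_i\E\{\partial_if_i(z)\}=\E\{z_if_i(z)\}$, so
\[
(\tr S)\,P(\|z\|^2\le t)\le\sum_i\lambda_i\E\{\partial_if_i(z)\}=\E\{z^Tf(z)\}\le\sqrt t\;\E\{\|z\|\}\le\sqrt{t\tr S}.
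\]
Division by $\tr S$ gives the claim.
\end{IEEEproof}

\textbf{Theorem 1}. \emph{Under Assumptions 1 and 2, for either type of replay and every $J_{th}>0$,}
\begin{equation}\label{main}
1-\sqrt{J_{th}/\bar J}\;\le\;\mu_{\chi^2}\;\le\;\min\big(\bar J/J_{th},\,1\big).
\end{equation}
\emph{If $\bar J\ge J_{th}$, then also}
\begin{equation}\label{orig}
\mu_{\chi^2}\ge\frac{\kappa^2}{1+\kappa^2}.
\end{equation}

\begin{IEEEproof}
Put $z=\Theta_s^{-1/2}r_s^\alpha(k)$ and $S=\Theta_s^{-1/2}\Theta_s^\alpha\Theta_s^{-1/2}$. By Proposition~1, $z\sim N(0,S)$ and $S\ge I/2$. Since $J=\|z\|^2$ and $\E\{J\}=\tr S=\bar J$, the two sides of \eqref{main} are Lemma~1 and Markov's inequality.

Every eigenvalue of $S$ is at least $1/2$, so the denominator of $\kappa$ satisfies $2\tr(S^2)\ge\tr S=\bar J$. Let $\theta=\sqrt{J_{th}/\bar J}\le1$. Then $0\le\kappa\le1-\theta^2$, and
\[
\frac{\kappa^2}{1+\kappa^2}\le\frac\kappa2\le\frac{1-\theta^2}{2}\le1-\theta\le\mu_{\chi^2},
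\]
which is \eqref{orig}.
\end{IEEEproof}

This completes the proof of Theorem~1 of \cite{zhao}. The remaining results are supplements to it.

\textbf{Remark 1}. \emph{The denominator of $\kappa$ is the variance of $J$. The one-sided Chebyshev (Cantelli) inequality has the standard deviation in that place, so it yields \eqref{orig} when the variance is at least one. For smaller variances, information about the attack such as \eqref{half} is needed, as Example~2 shows. The proof in \cite{zhao} does not supply it.}

\subsection{Residual Covariance and Finite Delay}
Theorem~1 needs no formula for $\Delta_\alpha$, but \eqref{split} provides one. Let $Z_{s,2}$ consist of the last $p\alpha$ columns of $Z_s$, and let $H_{c,\alpha-1}=\col\{C_c,\dots,C_cA_c^{\alpha-1}\}$. Set $\iota=1$ for output-only replay and $\iota=0$ otherwise. When $\iota=1$, the contribution of the controller's free response $H_{c,\alpha-1}\hat x(T_0)$ belongs to $a$. Since $H_{u,s}$ is block lower triangular,
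\[
b=Z_{s,2}\Big(Y_{\alpha-1}(k)-H_{u,\alpha-1}\big(U_{\alpha-1}(k)-\iota H_{c,\alpha-1}\hat x(T_0)\big)\Big).
\]
Relation \eqref{parity} of order $\alpha-1$ turns this into $b=\eta+e$, where
\[
\eta=Z_{s,2}\big(H_{0,\alpha-1}x(T_0)+\iota H_{u,\alpha-1}H_{c,\alpha-1}\hat x(T_0)\big),\qquad e=Z_{s,2}E_{\alpha-1}(k).
\]
The vector $e$ is the part of $r_s(k)=Z_sE_s(k)$ produced by the noises from $T_0$ on. It is therefore independent of $\eta$ and of $r_s(k)-e$. Substituting $a=r_s(k)-e-\eta$ into $\Delta_\alpha=-\cov\{a,b\}-\cov\{b,a\}$ gives, under Assumptions 1 and 2,
\begin{equation}\label{delta}
\Delta_\alpha=2\cov\{\eta\}-\cov\{r_s(k),\eta\}-\cov\{\eta,r_s(k)\}.
\end{equation}
Written out in blocks, \eqref{delta} is formula (27) of \cite{zhao} for $\iota=0$ and formula (31) for $\iota=1$.

At a finite delay, Assumption~2 generally holds only approximately. There is enough room in the proof to allow for this.

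\textbf{Corollary 1}. \emph{Let Assumption~1 hold and let the closed loop be asymptotically stable. There is a delay $\tau_0$, independent of $J_{th}$, such that the conclusions of Theorem~1 hold for all $\tau\ge\tau_0$ without Assumption~2, with $\Theta_s^\alpha$ the exact covariance at delay $\tau$.}

\begin{IEEEproof}
By \eqref{split}, $r_s^\alpha(k)$ is still zero mean Gaussian. Stability gives $\cov\{a,b'\}\to0$ as $\tau\to\infty$, so $\Theta_s^\alpha$ tends to $\cov\{a\}+\cov\{b\}\ge\Theta_s/2$. Hence $S\ge\frac9{20}I$ for all large $\tau$, and \eqref{main} follows as before. If $\theta\le1$, then $0\le\kappa\le\frac{10}9(1-\theta^2)$. Since $\theta(1-\theta^2)\le 2/(3\sqrt3)<2/5$,
\[
\theta\kappa^2\le\tfrac{100}{81}\,\theta(1-\theta^2)(1+\theta)(1-\theta)\le\tfrac{80}{81}(1-\theta).
\]
Thus $\theta(1+\kappa^2)\le1$, which means that $\kappa^2/(1+\kappa^2)\le1-\theta\le\mu_{\chi^2}$.
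\end{IEEEproof}

\subsection{LR Based Detection}
The log-likelihood ratio and its mean under attack are
\[
h(r)=\frac12\ln\frac{\det\Theta_s}{\det\Theta_s^\alpha}+\frac12r^T\big(\Theta_s^{-1}-(\Theta_s^\alpha)^{-1}\big)r,\qquad
D=\frac12\Big(\ln\frac{\det\Theta_s}{\det\Theta_s^\alpha}+\tr(\Delta_\alpha\Theta_s^{-1})\Big).
\]
Let $\mu_{LR}=P\big(h(r_s^\alpha(k))>J_{th}\big)$. Theorem~2 of \cite{zhao} asserts the upper bound $\min(D/J_{th},1)$ and a lower bound. The upper bound is false in general, as Example~3 shows. Markov's inequality does not apply because $h$ takes negative values. The lower bound is correct, and it also follows from Proposition~1.

\textbf{Theorem 2}. \emph{Under Assumptions 1 and 2, for either type of replay and $0<J_{th}\le D$,}
\[
\mu_{LR}\ge\frac1{2\pi^2}>\frac{\kappa_{LR}^2}{1+\kappa_{LR}^2},\qquad
\kappa_{LR}=\frac{D-J_{th}}{2\tr\big((\Theta_s^{-1}\Theta_s^\alpha-I)^2\big)} .
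\]

\begin{IEEEproof}
Let $\delta$ be the vector of eigenvalues of $S-I$. Then $\delta_i\ge-1/2$ by \eqref{half}, and $\delta\ne0$ because $D>0$. We have
\[
2D=\sum_i\big(\delta_i-\ln(1+\delta_i)\big)=\sum_i\delta_i^2\int_0^1\frac{t\,dt}{1+\delta_it}\le(4\ln2-2)\|\delta\|^2\le\tfrac45\|\delta\|^2 .
\]
So $0\le\kappa_{LR}\le1/5$, and $\kappa_{LR}^2/(1+\kappa_{LR}^2)\le1/26<1/(2\pi^2)$.

Diagonalizing $S$ gives $h(r_s^\alpha(k))=D+X/2$, where $X=\sum_i\delta_i(g_i^2-1)$ and the $g_i$ are independent standard Gaussians. Hence $\mu_{LR}\ge P(X>0)$. Form an independent copy $X'$ from variables $g_i'$. Then $X-X'=2\sum_i\delta_i\phi_i\psi_i$, where $\phi_i=(g_i+g_i')/\sqrt2$ and $\psi_i=(g_i-g_i')/\sqrt2$ are independent standard Gaussians. Conditioning on the $\psi_i$ and applying Jensen's inequality to the norm of the vector $(|\delta_i\psi_i|)_i$ gives
\[
\E\{|X|\}\ge\tfrac12\E\{|X-X'|\}=\sqrt{2/\pi}\;\E\Big\{\Big(\sum_i\delta_i^2\psi_i^2\Big)^{1/2}\Big\}\ge\frac2\pi\|\delta\| .
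\]
As $\E\{X\}=0$ and $\E\{X^2\}=2\|\delta\|^2$, the Cauchy--Schwarz inequality yields
\[
\|\delta\|/\pi\le\tfrac12\E\{|X|\}=\E\{X\mathbf 1_{X>0}\}\le\|\delta\|\sqrt{2P(X>0)} .
\]
Therefore $P(X>0)\ge1/(2\pi^2)$.
\end{IEEEproof}

\textbf{Remark 2}. \emph{Symmetrization and the final Cauchy--Schwarz step are standard devices. Sharp moment bounds for the probability that a centered variable is positive are given in \cite{veraar}.}

\section{Examples}
All the examples use the scalar plant $A=0$, $B_u=B_w=C=1$, $Q=R=1/2$, with $s=\alpha=1$ and $Z_s=[0~~1]$. The residual $r_s(k)=y(k)-u(k-1)=w(k-1)+v(k)$ is white, and $\Theta_s=1$. The controller is $u(k)=\rho\,y(k-d+1)$ with $|\rho|<1$ and $d\ge1$. The loop $y(k)=\rho\,y(k-d)+r_s(k)$ is then stable, and its steady-state output variance is $1/(1-\rho^2)$. For either type of replay,
\[
r_s^\alpha(k)=y(k-\tau)-\rho\,y(k-d).
\]
Below, $g$ denotes a standard Gaussian variable.

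\textbf{Example 1 (size of the bounds)}. For $d=1$ and under Assumption~2, $\Theta_s^\alpha=(1+\rho^2)/(1-\rho^2)$. Take $\rho^2=99/101$ and $J_{th}=4$, so that $\bar J=100$. The detection rate is $P(|g|>0.2)\approx0.84$. The lower bound in \eqref{main} is $0.8$, and the one in \eqref{orig} is about $2.3\times10^{-5}$. At the other extreme, $\rho=0$ gives $\Delta_\alpha=0$. The assertion $\Delta_\alpha\ne0$ in \cite[Proposition~2]{zhao} therefore needs a further hypothesis. It has not been used here.

\textbf{Example 2 (a correlated record)}. Let $d=\tau$ and $\rho=7/9$, so that Assumption~2 fails. The residual $r_s^\alpha(k)=(1-\rho)y(k-\tau)$ is still zero mean Gaussian, so $J$ still has mean $\bar J$ and variance $2\tr(S^2)$. Now $\Theta_s^\alpha=(1-\rho)/(1+\rho)=1/8$. For $J_{th}=1/16$ we get $\kappa=2$, and \eqref{orig} would give a detection rate of at least $4/5$. The true rate is $P(g^2>1/2)\approx0.48$. Some condition on the record, such as Assumption~2 or the long delay in Corollary~1, is thus necessary.

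\textbf{Example 3 (the LR upper bound)}. Let $d=1$ and $\rho=1/3$, under Assumption~2. Then $\Theta_s^\alpha=5/4$ and $h(r_s^\alpha(k))=D+(g^2-1)/8$, with $0<D=\frac12(\frac14-\ln\frac54)<\frac1{64}$. For $J_{th}=1/8$,
\[
\mu_{LR}\ge P(g^2>2)>0.15>\tfrac18>D/J_{th}.
\]
This contradicts part 1) of \cite[Theorem~2]{zhao}. By continuity, the violation persists at all sufficiently long finite delays.

\section{Conclusions}
For a steady-state linear Gaussian loop and an uncorrelated record, the $\chi^2$ detection rate bounds of \cite{zhao} follow from the parallelogram law, one integration by parts, and Markov's inequality. Both types of replay are covered by the same argument, and the lower bound is improved to $1-\sqrt{J_{th}/\bar J}$. For fixed $l$ and threshold, this bound increases with $\tr(\Delta_\alpha\Theta_s^{-1})$, which supports the use of that trace as a design index in \cite{zhao}. For the LR test with a positive threshold, the original lower bound holds and the original upper bound can fail.

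\end{document}
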